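\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Prescribed-time Mapping Theorem for Unperturbed
Euler-Lagrange Systems, with a Corrected Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Shakouri and Assadian for
unperturbed Euler-Lagrange systems. The theorem converts a stabilizing
controller into a prescribed-time controller with the same paths, provided
that the original responses decay fast enough relative to the time mapping,
uniformly near the equilibrium. The proof rests on one limit, which gives both
attractivity and stability. The limit follows by integrating the acceleration
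once or, in the exponential case, by comparing two exponents. No estimate of
the new control input is needed. All five items of the theorem are proved after
one correction: an alternative in the decay assumption must bound the input
minus gravity, not the input itself. A scalar example shows that the statement
is false otherwise.
\end{abstract}

\section{Introduction}
\label{sec:I}

\IEEEPARstart{P}{rescribed-time} control brings a system to its target by a
deadline that the user chooses independently of the initial state. For a robot,
it is convenient to obtain such a controller by speeding up an existing one,
because a path that is known to be free of collisions can then be kept.
Compressing an infinite time interval into a finite one, however, multiplies the
velocity by an unbounded factor. One has to show that the robot still arrives
at rest, and that small initial errors still produce small velocities.

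The law by which manipulator torques change under time scaling is due to
Hollerbach \cite{hollerbach}. Time scaling is combined with artificial
potential fields in \cite{tsuji} to assign the arrival time of a robot.
Prescribed-time regulation of normal-form systems is developed by Song et al.\
\cite{song}, and designs based on time transformations are given in
\cite{tran,krishnamurthy,chitour,gomez}. A recent survey is \cite{bingol}.

For Euler-Lagrange systems, Shakouri and Assadian \cite[Theorem~1]{sa} state
that an explicit substitution preserves paths and, under a decay assumption,
transfers stability and attractivity to a prescribed interval. Their argument
uses two supremum functions for stability. For attractivity it studies the
input at the deadline, with the help of a lemma that constructs a second time
mapping. The closest later result is \cite[Corollary~3]{framework}, which
treats single-input normal-form systems. It restates attractivity as a limit
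condition on the rescaled state, whose velocity component is \eqref{eq:key}
below, and leaves that condition to be verified by the designer. We know of no
other proof of the theorem in \cite{sa}.

\subsection{Contribution of the paper}

We prove the five items of \cite[Theorem~1]{sa} without using any lemma of that
paper. The controller is that of \cite{sa}, the change of variables is
classical \cite{hollerbach}, and the exponential estimate is the standard
Lyapunov one \cite{khalil}. The simplification comes from inequality
\eqref{eq:tail}: under the decay assumption, the speed near the deadline is at
most a constant times the time remaining. Attractivity is then immediate, and
stability follows by splitting the time axis at one point. The second mapping,
the supremum functions, the limits of second derivatives of the mappings, and
the analysis of the input are all removed.

One alternative in the decay assumption has to be corrected by subtracting
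gravity, and the assumption has to hold uniformly near the equilibrium
(Remark~\ref{rem:hyp}). Counterexamples show that neither requirement can be
omitted. The separate statement of \cite{sa} on disturbances is not proved here
(Remark~\ref{rem:scope}).

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and
$\mathbb{I}$ for the identity matrix. Dots denote derivatives in the physical
time $t$, and primes denote derivatives in the stretched time $s$. The initial
time is $t_0$, and $\Delta t=t-t_0$.

\section{Preliminaries}
\label{sec:II}

This section fixes the model and the stability notions, and then carries out
the change of time.

\subsection{Basic Formulations and Problem Statement}

The system is
\begin{equation}
\label{eq:el}
M(q)\ddot q+C(\dot q,q)\dot q+g(q)=u,\qquad q,u\in\mathbb{R}^n,
\end{equation}
with state $x=(q,\dot q)$. Here $M$, $C$, and $g$ are continuous, $M(q)$ is
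positive definite, and $C$ is linear in its first argument. A time-invariant
feedback $u=f(\dot q,q)$ is called an \emph{infinite-time controller} (ITC). We
write its closed loop in separate variables:
\begin{equation}
\label{eq:itc}
M(y)y''+C(y',y)y'+g(y)=f(y',y).
\end{equation}
A \emph{response} is a solution of \eqref{eq:itc} on $[0,\infty)$, and its
state is $z=(y,y')$. As in \cite{sa}, solutions are assumed to be unique. The
target is an equilibrium of \eqref{eq:itc}, which we place at $z=0$. Stability,
attractivity, and asymptotic and exponential stability of \eqref{eq:itc} have
their usual meanings \cite{khalil}.

\begin{definition}[\cite{sa}]
\label{def:pt}
Let $\tau>0$. System \eqref{eq:el}, under a controller started at $t_0$, is
\begin{enumerate}
\item \emph{uniformly stable} if each $\varepsilon>0$ admits a $\delta>0$,
independent of $t_0$, such that $\|x(t_0)\|<\delta$ implies
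$\|x(t)\|<\varepsilon$ for all $t\ge t_0$;
\item \emph{(globally) prescribed-time attractive} if $x(t)=0$ for all
$t\ge t_0+\tau$ whenever $x(t_0)$ lies in a fixed neighborhood of the origin
(respectively, in $\mathbb{R}^{2n}$);
\item \emph{(globally) uniformly prescribed-time stable} if it has both
properties.
\end{enumerate}
\end{definition}

A trajectory is required to have a continuous state and to satisfy the
differential equation on each side of the switching instant $t_0+\tau$.

\begin{problem}
Given $\tau$ and a stabilizing ITC, obtain a controller that follows the same
paths and makes \eqref{eq:el} uniformly prescribed-time stable.
\end{problem}

\subsection{Mapping Strategy}

Fix a twice differentiable bijection $\kappa:[0,\tau)\to[0,\infty)$ with
$\dot\kappa>0$ and $\ddot\kappa\ge0$, and let $\mu=\kappa^{-1}$. The class
$\mathcal{K}_1(\tau)$ of \cite{sa} also requires $\dot\kappa(0)=1$, which we do
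not need. The function $\mu'=1/\dot\kappa(\mu)$ is positive and nonincreasing,
and its integral over $[0,\infty)$ is $\tau$. In particular, $\mu'(s)\to0$.

The \emph{prescribed-time controller} (PTC) of \cite{sa} is $u=h(\dot q,q,t)$,
where
\begin{equation}
\label{eq:ptc}
h=\dot\kappa^2f(\dot q/\dot\kappa,q)
+\frac{\ddot\kappa}{\dot\kappa}M(q)\dot q+(1-\dot\kappa^2)g(q)
\end{equation}
for $0\le\Delta t<\tau$, and $h=f(\dot q,q)$ for $\Delta t\ge\tau$. The
derivatives of $\kappa$ are evaluated at $\Delta t$.

Put $s=\kappa(\Delta t)$ and $q(t)=y(s)$. Then $\dot q=\dot\kappa y'$ and
$\ddot q=\dot\kappa^2y''+(\ddot\kappa/\dot\kappa)\dot q$. Since $C$ is linear
in the velocity,
\begin{multline*}
M(q)\ddot q+C(\dot q,q)\dot q+g(q)-h\\
=\dot\kappa^2\left[M(y)y''+C(y',y)y'+g(y)-f(y',y)\right].
\end{multline*}
Hence the trajectories under the PTC on $[t_0,t_0+\tau)$ are exactly
\begin{equation}
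\label{eq:map}
q(t)=y(s),\qquad \dot q(t)=\frac{y'(s)}{\mu'(s)},\qquad s=\kappa(\Delta t),
\end{equation}
where $y$ is the response with $z(0)=(q(t_0),\dot q(t_0)/\dot\kappa(0))$.

\section{Main Results}
\label{sec:III}

This section states the two decay assumptions, derives the same limit from
each of them, and deduces the theorem. Let $\mathcal{N}$ be a neighborhood of
$z=0$. For the global statements, take $\mathcal{N}=\mathbb{R}^{2n}$.

\begin{assumption}
\label{ass:1}
Each response starting in $\mathcal{N}$ has a threshold $\tilde s$ such that,
on $[\tilde s,\infty)$, we have $\|y'\|\le\mu'$ and one of
\begin{enumerate}
\item[(a)] $\|y''\|\le(\mu')^2$;
\item[(b)] $\|f(y',y)-g(y)\|\le(\mu')^2$.
\end{enumerate}
One $\tilde s$ serves all responses that start sufficiently near the origin.
\end{assumption}

\begin{remark}
\label{rem:hyp}
This is \cite[Assumption~2]{sa} for the deadline $\tau$ at hand, with two
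differences. First, (b) is printed there with $f$ in place of $f-g$. The two
forms agree when $g\equiv0$. The proof in \cite{sa} treats this bound as
equivalent to a bound on the acceleration, so $f-g$ appears to be intended.
With the printed form, items 1--3 of the theorem are false
(Section~\ref{sec:gravity}). Second, \cite{sa} names a single threshold. We let
it depend on the response, except near the origin, where that freedom would
destroy stability (Section~\ref{sec:threshold}).
\end{remark}

The exponential case uses the mapping of \cite[Proposition~1]{sa}. Of the
bounds assumed there, we keep only the one on the velocity.

\begin{assumption}
\label{ass:2}
There are real matrices $Q$ and $X=X^T>0$ with $XQ+Q^TX=-\mathbb{I}$ such that
\[
\mu(s)=\tau\left(1-e^{-\alpha s/\|X\|}\right),\qquad 0<\alpha<1/2,
\]
and each response starting in $\mathcal{N}$ satisfies
$\|y'(s)\|\le\varrho\|e^{Qs}\|$ for some $\varrho$ and all $s\ge0$. One
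$\varrho$ serves all responses that start sufficiently near the origin.
\end{assumption}

\begin{lemma}
\label{lem:key}
Under either assumption, every response starting in $\mathcal{N}$ satisfies
\begin{equation}
\label{eq:key}
\lim_{s\to\infty}\frac{\|y'(s)\|}{\mu'(s)}=0.
\end{equation}
If \eqref{eq:itc} is stable, the limit is uniform over the responses that
start sufficiently near the origin.
\end{lemma}
\begin{IEEEproof}
Under Assumption~\ref{ass:1}, the bound $\|y'\|\le\mu'$ shows that $y$ is
bounded and $y'\to0$. Moreover, $\|y''\|\le c(\mu')^2$ on $[\tilde s,\infty)$,
where $c$ depends only on a bound for $\|y\|$. In case (a) this is assumed. In
case (b) it follows from
\[
y''=M(y)^{-1}\left[f(y',y)-g(y)-C(y',y)y'\right],
\]
because the last term is quadratic in $y'$. Since $\mu'$ is nonincreasing, for
$s\ge\tilde s$ we get
\begin{equation}
\label{eq:tail}
\|y'(s)\|\le c\int_s^\infty\mu'(r)^2\,dr\le c\,\mu'(s)\,[\tau-\mu(s)].
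\end{equation}
This proves \eqref{eq:key}. If \eqref{eq:itc} is stable, the responses
starting near the origin have a common bound, so they share $c$ as well as
$\tilde s$.

Under Assumption~\ref{ass:2}, the function $V=\xi^TX\xi$ satisfies
$V'=-\|\xi\|^2\le-V/\|X\|$ along $\xi'=Q\xi$. Thus
$\|e^{Qs}\|=O(e^{-s/(2\|X\|)})$, and the quotient in \eqref{eq:key} is at most
a fixed multiple of $\varrho\,e^{-(1/2-\alpha)s/\|X\|}$.
\end{IEEEproof}

\begin{theorem}[Nominal system]
\label{th:main}
System \eqref{eq:el} under the PTC has the following properties.
\begin{enumerate}
\item It is uniformly stable if \eqref{eq:itc} is stable and
Assumption~\ref{ass:1} holds.
\item It is (globally) prescribed-time attractive if \eqref{eq:itc} is
(globally) attractive and Assumption~\ref{ass:1} holds.
\item It is (globally) uniformly prescribed-time stable if \eqref{eq:itc} is
(globally) asymptotically stable and Assumption~\ref{ass:1} holds.
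\item It is (globally) uniformly prescribed-time stable if \eqref{eq:itc} is
(globally) exponentially stable and Assumption~\ref{ass:2} holds.
\item During $[t_0,t_0+\tau)$, after which the ITC itself takes over, it
traverses the whole path of the corresponding response, and so avoids every
fixed obstacle that this response avoids. If $\dot\kappa(0)=1$, the two motions
have the same initial state, and the new one is at least as fast.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The controller depends on time only through $\Delta t$, so we may take $t_0=0$.
Item 5 is \eqref{eq:map}, together with $\dot\kappa\ge\dot\kappa(0)$. For items
1--4, we show that attractivity and stability each carry over under either
assumption. Since $x(0)\mapsto z(0)$ is a fixed invertible linear map, we may
describe initial states by $z(0)$.

Let $z(0)\in\mathcal{N}$. By \eqref{eq:map} and \eqref{eq:key},
$\dot q(t)\to0$ as $t\to\tau^-$. In particular $\dot q$ is bounded, so $q$ has
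a limit, and
\[
x(\tau)=\Big(\lim_{s\to\infty}y(s),\,0\Big).
\]
From this state onward the motion obeys \eqref{eq:itc}.

\emph{Attractivity.} If $z(s)\to0$, then $x(\tau)$ is the equilibrium, and
$x(t)=0$ for all $t\ge\tau$ by uniqueness.

\emph{Stability.} Let \eqref{eq:itc} be stable and let $\varepsilon>0$. Choose
$\eta\in(0,\varepsilon)$ so that responses with initial norm at most $\eta$
keep their norm below $\varepsilon$. By Lemma~\ref{lem:key}, there is an $S$
such that all responses starting near the origin satisfy
\begin{equation}
\label{eq:small}
\|y'(s)\|/\mu'(s)\le\eta/2
\end{equation}
for $s\ge S$. By stability, for all sufficiently small $z(0)$ we also have
\[
\|z(s)\|\le(\eta/2)\min\{1,\mu'(S)\},\qquad s\ge0.
\]
As $\mu'(s)\ge\mu'(S)$ for $s\le S$, inequality \eqref{eq:small} then holds for
every $s\ge0$, and so does $\|y(s)\|\le\eta/2$. By \eqref{eq:map},
$\|x(t)\|\le\eta$ on $[0,\tau]$. The choice of $\eta$ gives
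$\|x(t)\|<\varepsilon$ afterwards.
\end{IEEEproof}

Boundedness of the input is not part of the theorem, but \eqref{eq:tail} also
gives a criterion for it.

\begin{corollary}[Bounded input]
Let $t_0=0$, let Assumption~\ref{ass:1} hold, and let
$(\tau-t)\ddot\kappa(t)/\dot\kappa(t)$ be bounded. If $z(0)\in\mathcal{N}$, the
input remains bounded as $t\to\tau^-$.
\end{corollary}
\begin{IEEEproof}
We have $h=g+(f-g)/(\mu')^2+(\ddot\kappa/\dot\kappa)M\dot q$. By the proof of
Lemma~\ref{lem:key}, $q$ is bounded, $f-g=My''+Cy'=O((\mu')^2)$, and
$\dot q=O(\tau-t)$.
\end{IEEEproof}

\begin{remark}
\label{rem:scope}
As in \cite{sa}, uniformity refers to the time $t_0$ at which the controller is
started. It does not cover a change of state shortly before a fixed deadline;
see \cite{aldana} for limitations of that kind. Also, we make no claim about
the disturbance rejection stated in \cite[Theorem~3]{sa}. That statement needs
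a notion weaker than Definition~\ref{def:pt}, since under a nonzero constant
disturbance $x\equiv0$ is not a solution after the deadline.
\end{remark}

\section{Examples}
\label{sec:IV}

The proof above does not depend on this section. The first two examples justify
Remark~\ref{rem:hyp}. Both use $t_0=0$, $\tau=1$, and
$\kappa(t)=t/(1-t)\in\mathcal{K}_1(1)$, so that $\mu'(s)=(1+s)^{-2}$. The third
shows that item 4 cannot be obtained from continuity of the input.

\subsection{Gravity must be subtracted}
\label{sec:gravity}

Take $n=1$, $M=1$, $C=0$, $g(q)=-8q^3$, and
\[
f(y',y)=-(1+4|y|)w,\qquad w=y'+2y|y|.
\]
Then \eqref{eq:itc} becomes $w'=-w$, $y'=-2y|y|+w$. It is stable, because
$|y(s)|\le|y(0)|+|w(0)|$. Choose $S\ge0$ with $e^S\ge5|w(0)|$. For $s>S$, the
function $\bar y=2/[3(s-S)]$ satisfies
\[
\bar y'+2\bar y^2=\frac{2}{9(s-S)^2}>\frac{e^{-(s-S)}}{5}\ge|w(s)|,
\]
and it tends to infinity as $s\to S^+$. By comparison, $|y|\le\bar y$ for
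$s>S$. Hence \eqref{eq:itc} is globally asymptotically stable, with
\[
|y'|\le\tfrac89(s-S)^{-2}+O(e^{-s}),\qquad f=O(e^{-s}).
\]
So the printed conditions $|y'|\le\mu'$ and $|f|\le(\mu')^2$ hold beyond a
threshold that is common to any bounded set of initial states.

For each $a>0$, however, $y=1/[2(s+a)]$ is a response, and \eqref{eq:map} gives
\[
\dot q(t)=-\frac{(1+s)^2}{2(s+a)^2}\longrightarrow-\frac12
\qquad\text{as }t\to1^-.
\]
The initial state tends to zero as $a\to\infty$. The system under the PTC is
therefore neither stable nor prescribed-time attractive.

\subsection{A common threshold is needed near the origin}
\label{sec:threshold}

Take $\ddot q=u$ in $\mathbb{R}^2$ and $f(y',y)=-y'-\lambda(w)w$, where
$w=y+y'$, $\lambda(0)=1$, and otherwise
\[
\lambda(w)=\frac{(w_2-w_1^2)^2}{w_2^2+w_1^4}+\|w\|^4.
\]
Then $w'=-\lambda(w)w$ and $y'=-y+w$. The function $\lambda$ is smooth and
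positive off the origin, so $w$ moves monotonically to zero along a ray, and
\eqref{eq:itc} is globally asymptotically stable. Along each ray,
$\lambda\to1$ at the origin. Thus $y'$ and $y''$ decay exponentially, and each
response satisfies $\|y'\|\le\mu'$ and (a) beyond its own threshold.

Start at rest at $y(0)=(k,k^2)$, with $0<k\le1/2$, and write
$w=(1-\theta)(k,k^2)$. Then $\theta(0)=0$ and
$\theta'\le\lambda\le\theta^2+4k^4$. While $\theta\le2k^2$, we have
$\theta'\le8k^4$. Hence $\theta\le2k^2\le1/2$ up to $s_k=1/(4k^2)$. On
$[0,s_k]$ it follows that $w_1\ge k/2$, and so $y_1\ge k/2$. Under the PTC,
$q_1$ must cover this distance in the remaining time $1-\mu(s_k)<4k^2$. Its
speed therefore exceeds $1/(8k)$ at some instant. Letting $k\to0$ shows that
the system is not stable.

\subsection{The input can be unbounded in item 4}

Take the scalar system $\ddot q=u$ with $f(y',y)=-2y-3y'$. Its responses are
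combinations of $e^{-s}$ and $e^{-2s}$, so Assumption~\ref{ass:2} holds with
$Q=-\mathbb{I}$ and $X=\mathbb{I}/2$. Choose $t_0=0$, $\alpha=1/3$, and
$\tau=3/2$, which gives $\dot\kappa(0)=1$. The response $y=e^{-s}$ is mapped to
\[
q(t)=(1-t/\tau)^{3/2}.
\]
Position and velocity vanish at the deadline, as item 4 asserts, but $u=\ddot q$
is unbounded. This response also violates both (a) and (b), since
$(\mu')^2=e^{-4s/3}$. So item 4 does not reduce to item 3 over the whole range
$0<\alpha<1/2$, contrary to \cite[Proposition~1]{sa}. This is why
Lemma~\ref{lem:key} treats it directly.

\section{Conclusions}
\label{sec:V}

For unperturbed Euler-Lagrange systems, the mapping theorem of \cite{sa}
follows from the chain rule and the limit $y'/\mu'\to0$. The limit along each
response transfers attractivity, and its uniformity near the equilibrium
transfers stability. It is obtained from one integral under the
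gravity-corrected decay assumption, and from a comparison of exponents in the
exponential case.

\end{document}
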